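# Geometric Convergence at a Cost-Independent Rate for Node-Based Minimum Cost Multicast with Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed computation of minimum-cost coding subgraphs for a single multicast session with elastic demand. Xi and Yeh stated a convergence theorem, with no rate, for a smoothed version of this problem. We give a node-based algorithm for the exact problem that converges geometrically. The time needed to halve its error bound is polynomial in the network size and does not depend on the costs. Link costs may be any closed convex nondecreasing functions, and the utility any concave nondecreasing Lipschitz function. With $N$ nodes, $m$ links and $q$ destinations, a normalized additive error $\varepsilon$ is reached in $O(Nq\sqrt{mq}\,\log(m/\varepsilon))$ sweeps in exact arithmetic, where a sweep is one exchange between neighbors and one aggregation over a spanning tree. Only $O(q)$ numbers are stored or sent per link, and every configuration produced is feasible and loop-free. With numbers of $O(\log(m/\varepsilon))$ bits, a randomized version needs one more logarithmic factor in expectation. For such short messages, no algorithm polylogarithmic in $1/\varepsilon$ can avoid a power of $N$.

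## I. INTRODUCTION

The classical algorithms for optimal routing [2], [3] never assemble the network at one place. Each node keeps a few numbers per adjacent link and destination, and revises them using marginal costs reported by its neighbors. We call an algorithm with this pattern of storage and communication *node-based*.

Network coding brings multicast into a similar framework. A subgraph supports a multicast rate exactly when it supports a flow of that rate to each destination separately [4]. The choice of a minimum-cost subgraph can therefore be separated from the design of the code [5]. The load of a link is now the maximum of the flows on it, so the objective is not differentiable, however regular the link costs are.

Lun et al. [5] gave subgradient and primal-dual algorithms for this problem. Xi and Yeh [1] replaced the maximum by an $\ell_n$ norm and adapted the algorithms of [2], [3]. Their main result, Theorem 2 of [1], asserts convergence to the optimum of the smoothed problem from every loop-free configuration of finite cost. Zhao et al. [6] obtained feasible iterates that approach a neighborhood of the optimum at rate $O(1/k)$, and the general method of Yu and Neely [7] has error $O(1/k)$. For uncoded traffic with strongly concave utilities, Wang and Shroff [8] proved geometric convergence, with a ratio that comes from an instance-dependent error bound. None of these results bounds the work by a polynomial in the network size and $\log(1/\varepsilon)$.

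We prove such a bound for the exact problem. If $R$ is the maximal rate and $P$ bounds the marginal utility, our algorithm is within $\varepsilon RP$ of the optimum after
$$O\big(Nq\sqrt{mq}\,\log(m/\varepsilon)\big)$$
sweeps in exact arithmetic. The convex link costs need no smoothness, strict convexity or Lipschitz bound. The cost never increases, and the flows converge. With short numbers, the same accuracy costs one more logarithmic factor in expectation.

The algorithm follows a central path in the space of prices, as in interior-point Lagrangian decomposition [9], [10]. We smooth each cost by a log-Laplace transform. This is the entropic barrier of Bubeck and Eldan [12]; see also [13]. The use of conjugate gradients for Newton steps in a network appears in [11].

In finite precision we use Dixon's lifting [14], together with Kelner's idea of modifying the system so that its modular inverse is trivial [15]. From Liu, Nguyen and Yang [16] we take the idea of clearing denominators and retaining only leading digits. Their centralized solver runs in linear space and yields a polynomial-time, near-linear-space algorithm for linear programs. It uses $\tilde O(d^2)$ matrix-vector products on a system of dimension $d$.

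We add two ingredients. The first converts approximate price equilibria into exactly feasible, loop-free coding subgraphs. The second is a distributed solver for our Newton systems that uses $\tilde O(d)$ products and $O(q)$ short numbers per link.

The algorithm differs from that of [1] in that its steps are coordinated over a spanning tree, so nodes cannot update at will. The storage limit is also part of the problem, since a node with unlimited memory could collect the instance and solve it alone.

## II. PROBLEM FORMULATION

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed graph without self-loops whose underlying undirected graph is connected. It has a source $s$ and a nonempty set of destinations $\mathcal W\subseteq\mathcal N\setminus\{s\}$. Put $N=|\mathcal N|$, $m=|\mathcal E|$ and $q=|\mathcal W|$, so that $q\le N-1\le m$. We assume throughout that:

- each link cost $D_e:[0,\infty)\to[0,\infty]$ is convex, nondecreasing and lower semicontinuous, with $D_e(0)=0$;
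- the utility $U:[0,R]\to\mathbb R$ is concave, nondecreasing and $P$-Lipschitz, with $P>0$.

Infinite costs express capacities. Up to additive constants, these assumptions include those of [1], with $P=U'(0)$.

A *configuration* $(r,f)$ consists of a rate $r\in[0,R]$ and, for each $w\in\mathcal W$, a nonnegative $s$–$w$ flow $f(w)$ of value $r$. It is *loop-free* if each $f(w)$ has acyclic support. The joint congestion control and routing problem of [1] is to minimize
$$D(r,f)=U(R)-U(r)+\sum_{e\in\mathcal E}D_e\Big(\max_{w\in\mathcal W}f_e(w)\Big).\tag{1}$$
Removing a circulation does not increase $D$, and loop-free flows are bounded by $R$. Hence the minimum $D^*$ is attained. The routing variables of [1] are the ratios $1-r/R$, $f_{sj}(w)/R$ and $f_{ij}(w)/t_i(w)$, where $t_i(w)$ is the inflow of $f(w)$ at $i$.

Replacing the maximum by an $\ell_n$ norm leaves (1) nondifferentiable on idle links, and this matters. Take two destinations, $R=1$ and $U(r)=10r$. Join $s$ to each destination at cost $4F$, join $s$ to a relay at cost $5F$, and join the relay to each destination at cost $F$. Sending at full rate on the direct links costs $8$. The one-sided marginal costs are $4$ on a direct route and $6$ through the relay, so gradient projection based on them does not move. Yet the relay route has smoothed cost $5\cdot2^{1/n}+2<8$ for $n\ge4$. We therefore work with (1) itself.

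**Communication and storage.** As in [1], control messages may cross a link in either direction. We fix a spanning tree rooted at $s$. A *sweep* consists of one exchange between all neighbors, one pass up the tree and one pass down. With a breadth-first tree, its duration is proportional to the network diameter.

Each message holds $O(q)$ numbers, and each node stores $O(q)$ numbers per incident link. The nodes know $N,m,q,R,P$, and the destinations are numbered. Only $s$ can evaluate $U$. Only the tail of $e$ can evaluate $D_e$ and locate the point where its slope passes a given level.

From now on we choose units in which $R=P=1$. For $0<\varepsilon\le1/2$ put
$$B=\lceil\log_2(m/\varepsilon)\rceil.$$
In the *real model*, arithmetic, elementary functions and the local evaluations above are exact. In the *bit model*, numbers have $O(B)$ bits, and these operations are available to $O(B)$ bits of precision. All implied constants are absolute.

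## III. NODE-BASED VARIABLES AND APPROXIMATE OPTIMALITY CONDITIONS

We first make the costs Lipschitz and the constraints soft. Let $\tau_e$ be the largest $\tau\in[0,1]$ such that $D_e$ is finite and $2$-Lipschitz on $[0,\tau]$. It exists by lower semicontinuity. Define
$$\hat D_e(F)=D_e(\min\{F,\tau_e\})+2(F-\tau_e)_+ .$$
This function is convex and $2$-Lipschitz. If $\tau_e<1$, the slopes of $D_e$ beyond $\tau_e$ are at least $2$. Hence $\hat D_e\le D_e$ on $[0,1]$.

Introduce link loads $F_e$ and slack variables $z_i(w),z_e(w)$ through the equations
$$\sum_{e\text{ leaving }i}f_e(w)-\sum_{e\text{ entering }i}f_e(w)-r\mathbf 1_{\{i=s\}}-z_i(w)=0\qquad(i\ne w),\tag{2}$$
$$F_e-f_e(w)+z_e(w)=0.\tag{3}$$
Write this system as $Ax=0$. The vector $x=(x_\alpha)$ has $\nu=1+m+2mq+(N-1)q\le5mq$ entries.

Attach a price $\lambda_i(w)$ to (2) and a price $p_e(w)$ to (3). Set $\lambda_w(w)=0$ and $u=(\lambda,p)$. Let $\bar z_i$ be the value of $z_i(w)$ in (2) when $r$ and all flows equal $1/2$, and note that $|\bar z_i|\le m$. For a parameter $0<\kappa\le1/2$, each variable receives an interval and a cost as follows.

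| Variable $x_\alpha$ | Interval $I_\alpha$ | Cost $c_\alpha$ | Price $(A^Tu)_\alpha$ |
|---|---|---|---|
| $r$ | $[0,1]$ | $U(1)-U(r)$ | $-\sum_w\lambda_s(w)$ |
| $F_e$ | $[0,1]$ | $\hat D_e(F)$ | $\sum_wp_e(w)$ |
| $f_e(w)$, $e=(i,j)$ | $[0,1]$ | $\kappa(f+f^2)$ | $\lambda_i(w)-\lambda_j(w)-p_e(w)$ |
| $z_e(w)$ | $[-1,1]$ | $2z_+$ | $p_e(w)$ |
| $z_i(w)$ | $[\bar z_i-m,\bar z_i+m]$ | $\lvert z\rvert$ | $-\lambda_i(w)$ |

The source holds $r$, node $i$ holds the quantities indexed by $i$, and the tail of $e$ holds those indexed by $e$. We will use three properties of this construction:

- Every $c_\alpha$ is convex and $2$-Lipschitz, and every $I_\alpha$ has length between $1$ and $2m$.
- The vector of midpoints of the intervals satisfies $Ax=0$.
- The slack columns of $A$ form an identity matrix up to signs.

Call $(x,u)$ an *$\eta$-equilibrium* if $Ax=0$ and, for every $\alpha$,
$$x_\alpha\in I_\alpha,\qquad c_\alpha(x_\alpha)-(A^Tu)_\alpha x_\alpha\le\min_{y\in I_\alpha}\big[c_\alpha(y)-(A^Tu)_\alpha y\big]+\eta.\tag{4}$$

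The following *trimming procedure* converts such a pair into a configuration. It runs for all $w$ in parallel. A link $(i,j)$ is *downhill* for $w$ if $\lambda_i(w)>\lambda_j(w)$. The downhill links form an acyclic graph. Nodes other than $s$ and $w$ are *relays*.

- **T1.** Set the flow on $e$ to $\min\{f_e(w),F_e,\tau_e\}$ if $e$ is downhill, and to zero otherwise.
- **T2.** In topological order, each relay whose outflow exceeds its inflow lowers its outgoing flows until the two are equal.
- **T3.** Let $r^\circ$ be the minimum of $r$ and the inflows of the $q$ flows at their destinations.
- **T4.** Node $w$ lowers its inflow to $r^\circ$, and $s$ lowers its inflow to zero. In reverse topological order, each relay lowers its inflow to equal its outflow.

This takes $O(N)$ sweeps. We say that it is run *with error $\gamma\ge0$* if the values in T1, and the number $r$ in T3, are replaced by nonnegative lower estimates within $\gamma$. Write $G(f)=\sum_{e,w}(f_e(w)+f_e(w)^2)$.

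**Theorem 1.** *Trimming an $\eta$-equilibrium with error $\gamma$ gives a loop-free configuration $(r^\circ,f^\circ)$ with*
$$D(r^\circ,f^\circ)+\kappa G(f^\circ)\le\min\,(D+\kappa G)+\nu\eta+\frac{4m\eta}{\kappa}+2m\gamma,\tag{5}$$
*where the minimum is over all configurations.*

The proof uses the following counterpart of the blocking rule of [2].

**Lemma 1.** *In an $\eta$-equilibrium, $f_e(w)\le2\eta/\kappa$ on every link that is not downhill for $w$.*

*Proof:* Drop the indices $e$ and $w$. Comparing $f$ with $0$ in (4) gives $(\kappa+p)f\le\eta$. By (3), the point $z-f=-F$ lies in $[-1,1]$, and its cost is at most that of $z$. Comparing $z$ with this point gives $-pf\le\eta$. Add the two inequalities. $\square$

*Proof of Theorem 1:* The minimum in (5) is attained at a loop-free configuration. Extend that configuration to a solution of (2)–(3) by taking each $F_e$ to be the largest flow on $e$. This solution lies in the intervals, and its slack variables have zero cost. Comparing with it in (4) and summing, the price terms cancel and we obtain
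$$\sum_\alpha c_\alpha(x_\alpha)\le\min\,(D+\kappa G)+\nu\eta.\tag{6}$$
The left side contains the penalty
$$\Pi=\sum_{i,w}|z_i(w)|+2\sum_{e,w}z_e(w)_++2\sum_e(F_e-\tau_e)_+ .$$

Fix $w$. By Lemma 1, step T1 lowers the flow on $e$ by at most
$$z_e(w)_++(F_e-\tau_e)_++2\eta/\kappa+\gamma.$$
Let $z_i'$ be the slacks in (2) for the lowered flow and the rate $r$. Each link occurs in at most two of these equations, so
$$\sum_{i\ne w}|z_i'|\le\Pi':=\Pi+4m\eta/\kappa+2m\gamma.$$
Summing (2) shows that the inflow at $w$ is at least $r+\sum_iz_i'$.

In T2, relay $i$ lowers its outflow by at most $(z_i')_+$ plus the reduction of its inflow. Summing over relays, the inflow at $w$ falls by at most $\sum_i(z_i')_+$. It therefore remains at least $r-\Pi'$. Since $\gamma\le\Pi'$, we get $r-r^\circ\le\Pi'$.

Step T4 can be carried out because, when a relay is reached, its inflow is unchanged since T2 and its outflow has not increased. The result is acyclic, is conserved at relays, and has no flow into $s$. It thus decomposes into $s$–$w$ paths of total value $r^\circ$.

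Finally, $f^\circ_e(w)\le\min\{f_e(w),F_e,\tau_e\}$, and $U$ is $1$-Lipschitz. Hence
$$D(r^\circ,f^\circ)+\kappa G(f^\circ)\le\sum_\alpha c_\alpha(x_\alpha)-\Pi+(r-r^\circ).$$
Together with (6), this proves (5). $\square$

## IV. NODE-BASED DISTRIBUTED ALGORITHM

### A. Price Update Algorithm (PU)

Given $u$ and $\beta>0$, put $\theta=A^Tu$ and $V_\alpha(y)=\beta c_\alpha(y)-\theta_\alpha y$. Let $\mu_\alpha$ and $\sigma_\alpha^2$ be the mean and variance of the density proportional to $e^{-V_\alpha}$ on $I_\alpha$. The mean is a smoothed best response to the prices $u/\beta$. The algorithm raises $\beta$ while keeping the means nearly consistent with (2)–(3).

For a target accuracy $\varepsilon$, set
$$\kappa=\frac{\varepsilon}{3mq},\qquad\eta=\frac{\kappa^3}{10\nu},\qquad h=\frac1{40\lceil\sqrt\nu\,\rceil}.$$
Algorithm PU$(\varepsilon)$ starts from $u=0$ and $\beta=h/(2m)$, and repeats the following steps.

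1. Multiply $u$ and $\beta$ by $1+h$.
2. The holder of each variable computes estimates satisfying
$$|\tilde\mu_\alpha-\mu_\alpha|\le10^{-3}\sigma_\alpha/\sqrt\nu,\qquad|\tilde\sigma_\alpha^2/\sigma_\alpha^2-1|\le10^{-3}.\tag{7}$$
3. With $\tilde\Sigma=\operatorname{diag}(\tilde\sigma_\alpha^2)$, the nodes solve
$$A\tilde\Sigma A^Tv=-A\tilde\mu.\tag{8}$$
4. If $\beta<3/\eta$, replace $u$ by $u+v$. Otherwise put $x=\tilde\mu+\tilde\Sigma A^Tv$, trim $(x,u/\beta)$, and stop.

### B. Tracking the Equilibrium Prices

Let $\Sigma=\operatorname{diag}(\sigma_\alpha^2)$. The function $\Psi_\beta(u)=\sum_\alpha\log\int_{I_\alpha}e^{-V_\alpha}$ has gradient $A\mu$ and positive definite Hessian $H=A\Sigma A^T$. Writing $\|v\|_H^2=v^THv$, we measure the inconsistency of the means by
$$\delta(u,\beta)=\|A\mu\|_{H^{-1}}=\min_{Ax=0}\|\Sigma^{-1/2}(x-\mu)\|_2.\tag{9}$$
The second equality is the least-squares formula.

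We use two published inequalities. If a real random variable $X$ has variance $\sigma^2$ and a density proportional to $e^{-V}$ with $V$ convex, then
$$|\mathbb E(X-\mathbb EX)^3|\le2\sigma^3,\qquad\operatorname{Var}V(X)\le1.\tag{10}$$
The first is [12, Lemma 2]. The second is due to Nguyen and to Wang; see [17].

Linear images of log-concave measures are log-concave. The first inequality therefore shows that log-Laplace transforms of log-concave measures, including $\Psi_\beta$, are self-concordant. For the Hessian $H(\cdot)$ of such a function, $a=\|v\|_{H(u)}<1$ implies [18, Theorem 4.1.6]
$$(1-a)^2H(u)\preceq H(u+v)\preceq(1-a)^{-2}H(u).\tag{11}$$

**Lemma 2.** *Let $V$ be continuous and convex on a compact interval $I$ of positive length. Let $\mu,\sigma^2$ be the mean and variance of the density proportional to $e^{-V}$.*

*(a) If $|x-\mu|\le\sigma/2$, then $x\in I$ and $V(x)\le\min V+3$.*

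*(b) If $0\le h\le1/40$, the mean and standard deviation for $(1+h)V$ satisfy $|\mu'-\mu|\le1.04\,h\sigma$ and $\sigma'\ge0.96\,\sigma$.*

*Proof:* A subscript $t$ refers to the density proportional to $e^{-tV}$. By (10), $\frac{d}{dt}\mathbb E_tV=-\operatorname{Var}_tV\ge-t^{-2}$. Also $\mathbb E_tV\to\min V$ as $t\to\infty$. Integrating and using Jensen's inequality,
$$V(\mu)\le\mathbb E_1V\le\min V+1.\tag{12}$$

(a) Let $\mu(a),\sigma(a)$ correspond to $V(y)-ay$. Then $d\mu/da=\sigma(a)^2$, and (10) shows that $1/\sigma(a)$ is $1$-Lipschitz. Thus $\sigma(a)\ge\sigma/(1+|a|\sigma)$. By integration, the values $\mu(a)$ for $|a|\le1/\sigma$ cover $[\mu-\sigma/2,\mu+\sigma/2]$. So $x=\mu(a)\in I$ for some such $a$. Applying (12) to $V(y)-ay$ and then to $V$,
$$V(x)\le V(\mu)+a(x-\mu)+1\le\min V+5/2.$$

(b) The function
$$\psi(a,t)=\log\int_I\int_{V(x)}^\infty e^{ax-ty}\,dy\,dx=\log\int_Ie^{ax-tV(x)}dx-\log t$$
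is self-concordant for $t>0$. It has $\psi_{aa}(0,t)=\sigma_t^2$ and $\psi_{tt}(0,1)\le2$. By (11), $0.96\,\sigma\le\sigma_t\le1.04\,\sigma$ for $1\le t\le1+h$. Finally, $|d\mu_t/dt|=|\operatorname{Cov}_t(X,V)|\le\sigma_t/t$ by (10). $\square$

**Lemma 3.** *(a) Initially $\delta\le1/20$.*

*(b) If $\delta\le1/20$ before Step 1, then $\delta\le1/12$ after it.*

*(c) Suppose $\delta(u,\beta)\le1/10$ and (7)–(8) hold. Then $\delta(u+v',\beta)\le1/20$ whenever $\|v'-v\|_H\le1/200$. Moreover, with $x=\tilde\mu+\tilde\Sigma A^Tv$, the pair $(x,u/\beta)$ is a $(3/\beta)$-equilibrium.*

*Proof:* (a) Here $u=0$ and $\beta\le1/(80m\sqrt\nu)$. On an interval of length $\ell\le2m$ the density is at least $e^{-1/20}/\ell$, so $\sigma_\alpha\ge\ell/4$. Since $c_\alpha$ is $2$-Lipschitz,
$$|d\mu_\alpha/d\beta|=|\operatorname{Cov}(X,c_\alpha(X))|\le2\operatorname{Var}X\le\ell^2/2.$$
Hence $\mu_\alpha$ is within $\beta\ell^2/2\le\sigma_\alpha/(20\sqrt\nu)$ of the midpoint. Use the vector of midpoints in (9).

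(b) Step 1 multiplies every $V_\alpha$ by $1+h$. Keep the old minimizer in (9). By Lemma 2(b), the new value is at most $(0.05+1.04\,h\sqrt\nu)/0.96<1/12$.

(c) Let $v_0=-H^{-1}A\mu$. By (7), $\|A(\tilde\mu-\mu)\|_{H^{-1}}\le10^{-3}$, and $A\tilde\Sigma A^T$ lies between $0.999H$ and $1.001H$. Therefore
$$\|v-v_0\|_H\le0.101/999+0.001<0.002.$$
It follows that $\|v'-v_0\|_H\le0.01$ and $a:=\|v'\|_H\le0.11$. Write
$$\nabla\Psi_\beta(u+v')=H(v'-v_0)+\int_0^1\big(H(u+tv')-H\big)v'\,dt.$$
Applying (11) to the integral and then to the change of norm gives
$$\delta(u+v',\beta)\le\frac{0.01+a^2/(1-a)}{1-a}<\frac1{20}.$$

Equation (8) says that $Ax=0$. Also $\|\Sigma^{-1/2}(x-\mu)\|_2\le0.001+1.001\|v\|_H<1/2$. Apply Lemma 2(a) to each $V_\alpha$ and divide by $\beta$ to obtain (4). $\square$

The next lemma bounds the numbers that occur. It uses the elementary fact that a density bounded by $\rho$ has variance at least $1/(12\rho^2)$.

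**Lemma 4.** *If $\delta(u,\beta)\le1/2$ and $\beta\le4/\eta$, then $\|u\|$, $\|H\|$, $\|H^{-1}\|$, all $1/\sigma_\alpha$, the Lipschitz constants of the $V_\alpha$, and the corresponding densities are at most $2^{O(B)}$.*

*Proof:* Let $x$ attain the minimum in (9). Let $x'_\alpha$ be the midpoint of $I_\alpha$ plus $\frac12\operatorname{sign}\theta_\alpha$. Then $\theta^Tx=0$ and $\theta^Tx'=\|\theta\|_1/2$. Lemma 2(a) gives $V_\alpha(x_\alpha)\le V_\alpha(x'_\alpha)+3$. Summing,
$$\|\theta\|_1/2\le\nu(4m\beta+3)=2^{O(B)}.$$
The entries of $u$ occur, up to sign, among those of $\theta$. Each $V_\alpha$ is now $2^{O(B)}$-Lipschitz on an interval of length at least one. Its density is therefore at most $2^{O(B)}$, so $2^{-O(B)}\le\sigma_\alpha\le m$. The slack columns give $H\succeq(\min_\alpha\sigma_\alpha^2)I$. $\square$

### C. Local Computation and Price Exchange Protocol

We now implement Steps 2 and 3 under the hypotheses of Lemma 4.

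**Lemma 5.** *In either model, the holder of a variable can compute estimates satisfying (7) with $\operatorname{poly}(m,B)$ operations and $O(1)$ stored numbers.*

*Proof:* Drop the index $\alpha$. Ternary search finds $x_0$ with $V(x_0)\le\min V+1$ in $O(B)$ steps. For a sufficiently large $\Lambda=O(B)$, bisection on each side of $x_0$ finds an interval $J\ni x_0$ such that
$$V\le V(x_0)+2\Lambda\ \text{ on }J,\qquad V\ge V(x_0)+\Lambda\ \text{ on }I\setminus J.$$
By Lemma 4, discarding $I\setminus J$ changes the mean and variance by at most $2^{O(B)}e^{-\Lambda}$, which is negligible in (7).

By convexity, $V\le V(x_0)+2$ on a subinterval of length $|J|/\Lambda$. Thus $\int_Je^{V(x_0)-V}=\Omega(|J|/\Lambda)$, the density is $O(\Lambda/|J|)$, and $\sigma=\Omega(|J|/\Lambda)$.

For $a=0,1,2$, the function $(y-x_0)^ae^{V(x_0)-V(y)}$ has total variation $O(|J|^a)$ on $J$, because $e^{-V}$ is unimodal. Riemann sums with $n_0$ points therefore give the mean within $O(\Lambda^2\sigma/n_0)$ and the variance within $O(\Lambda^3\sigma^2/n_0)$. A suitable $n_0=O(\Lambda^3\sqrt\nu)$ gives (7).

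In the bit model, use errors of at most $2^{-cB}$ for a large constant $c$. By convexity, a wrong comparison in the ternary search raises the minimum over the retained interval by $O(2^{-cB})$. The bisection has a margin of order $\Lambda$, and the moments change by $2^{O(B)-cB}$. $\square$

**Lemma 6.** *Let $d=(N-1)q$. Within the storage and message limits of Section II:*

*(a) in the real model, (8) can be solved in $O(d)$ sweeps;*

*(b) in the bit model, for each fixed $c$, a randomized protocol solves (8) to within $2^{-cB}$ in $O(dB)$ expected sweeps. Its answer always has the stated accuracy.*

*Proof:* We first eliminate the link prices. Fix $e=(i,j)$. Let $a_w,a'_w,a_0$ be the estimated variances of $f_e(w),z_e(w),F_e$, and put $y_w=\lambda_i(w)-\lambda_j(w)$. The prices of $e$ enter the quadratic form of $A\tilde\Sigma A^T$ only through
$$\sum_wa_w(y_w-p_w)^2+\sum_wa'_wp_w^2+a_0\Big(\sum_wp_w\Big)^2.$$
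Their block is a diagonal matrix plus a matrix of rank one. The tail can apply its inverse with $O(q)$ numbers by the Sherman–Morrison formula. Eliminating the block leaves
$$\sum_w\frac{a_wa'_w}{a_w+a'_w}\,y_w^2+\frac{a_0}{1+a_0\sum_w(a_w+a'_w)^{-1}}\Big(\sum_w\frac{a_wy_w}{a_w+a'_w}\Big)^2.$$
The variables $r$ and $z_i(w)$ contribute squares that involve one node only.

The reduced system thus has a $d\times d$ matrix $S=L^TL$, where $L$ is described by $O(q)$ coefficients per link and node. A product with $S$ takes two exchanges. Since $S$ is a Schur complement, Lemma 4 gives $\|S\|,\|S^{-1}\|\le2^{O(B)}$. Forming the reduced right side and substituting back take $O(1)$ exchanges.

(a) The conjugate gradient method ends after at most $d$ steps. It stores $O(1)$ vectors. Each step needs one product with $S$ and two inner products, which are summed over the tree.

(b) Take a sufficiently large integer $g=O(B)$. Round the coefficients of $2^gL$ to integers, obtaining $\hat L$, and put
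$$M=I+2\hat L^T\hat L.$$
Let $b$ be $2^{2g+1}$ times the reduced right side, rounded to integers. Then $\xi=M^{-1}b$ is within $2^{O(B)-g}$ of the reduced solution, where the $O(B)$ does not depend on $g$. The elimination and back substitution divide only by numbers of size at least $2^{-O(B)}$, so they admit the same error bound. It remains to approximate $\xi$. Note that $M\succeq I$, that $M\equiv I\pmod2$, and that $\det M\le2^{T_0}$ for a known $T_0=O(dB)$.

*Long integers.* An integer of $O(dB)$ bits can be stored in blocks of $O(qB)$ bits, one per node, in preorder along the tree. Each subtree then holds consecutive bits. In an addition, a subtree acts on the carry by a map $\{0,1\}\to\{0,1\}$. These maps are composed on the way up, and the actual carries are sent down. Addition, subtraction and comparison therefore take $O(1)$ sweeps. So does halving, in which a bit is passed in the opposite direction. We keep only $O(1)$ long integers.

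*Lifting.* Let $\Delta$ be a positive long integer with bits $\Delta_0,\Delta_1,\dots$, which $s$ broadcasts one at a time. Starting from $\rho_0=0$, compute
$$y_k=(\rho_k+\Delta_kb)\bmod2\in\{0,1\}^d,\qquad\rho_{k+1}=(\rho_k+\Delta_kb-My_k)/2.\tag{13}$$
The vectors $\rho_k$ are integral because $M\equiv I\pmod 2$. They satisfy $\|\rho_k\|_\infty\le\|b\|_\infty+\|M\|_\infty$, so their entries have $O(B)$ bits. By induction,
$$(\Delta\bmod2^k)\,b=M\sum_{i<k}2^iy_i+2^k\rho_k.$$
Since $\det M$ is odd, it follows that
$$\sum_{i<k}2^iy_i\equiv\Delta\xi\pmod{2^k}.\tag{14}$$
Each step takes $O(1)$ sweeps and does not need the earlier vectors $y_i$.

*A common denominator.* The least common denominator $\Delta^*$ of $\xi$ divides $\det M$. Let $Y$ be a power of two in $[8T_0,16T_0)$. The nodes draw a uniform vector $\omega\in\{0,\dots,Y-1\}^d$. Since $\|\xi\|_2\le\|b\|_2$, the numerator and denominator of $\omega^T\xi$ are smaller than $2^T$ in absolute value, for a known $T=O(dB)$.

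Run (13) with $\Delta=1$ for $2T+1$ steps, summing $\omega^Ty_k$ over the tree at each step. Keeping an $O(B)$-bit carry, the source obtains the successive bits of $\omega^T\xi\bmod2^{2T+1}$ and writes them into a long integer.

The fraction $\omega^T\xi$ is recovered by applying the extended Euclidean algorithm to the modulus and this residue, and stopping at the first remainder below $2^T$ [19]. We perform the divisions and cofactor updates by shifting and subtracting. This takes $O(T)$ long operations, because the bit lengths of the quotients sum to $O(T)$.

Do this twice independently, and let $\Delta$ be the product of the two denominators. Forming it takes $O(T)$ further long operations. For a prime $\pi$ dividing $\Delta^*$, some entry of $\Delta^*\xi$ is nonzero modulo $\pi$. Hence $\pi$ divides $\omega^T\Delta^*\xi$ with probability at most $1/\pi+1/Y$. When it does not, the denominator of $\omega^T\xi$ contains the full power of $\pi$ in $\Delta^*$. There are at most $T_0$ such primes, all odd. Thus
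$$\Pr[\Delta^*\nmid\Delta]\le\sum_{\pi\mid\Delta^*}\Big(\frac1\pi+\frac1Y\Big)^2\le\frac14+\frac{T_0}Y<\frac12.$$

*Leading bits.* Let $t$ be the bit length of $\Delta$, and take a sufficiently large $g'=O(B)$. Run (13) with this $\Delta$, retaining only the $y_k$ with $t-g'\le k<t+g'$.

If $\Delta^*\mid\Delta$, then $\Delta\xi$ is an integer vector with entries of absolute value at most $2^t\|b\|_2<2^{t+g'-1}$. By (14), the retained bits are the leading bits of its two's complement representation. They give $\Delta\xi/2^t$ to within $2^{-g'}$ in each entry. The leading bits of $\Delta$ give $\Delta/2^t\in[1/2,1)$ to the same accuracy. Dividing yields a vector $\tilde\xi$ with
$$\|M\tilde\xi-b\|_\infty\le2^{-g}.$$

The nodes test this inequality exactly and repeat the trial if it fails. A vector that passes is within $\sqrt d\,2^{-g}$ of $\xi$, because $M\succeq I$. Each trial takes $O(dB)$ sweeps and passes with probability at least $1/2$. $\square$

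### D. Convergence of the Algorithm

To operate without a prescribed accuracy, run PU$(\varepsilon_l)$ for $\varepsilon_l=(2m)^{-2^l}$, $l=0,1,2,\dots$. After each run, the cost of its output is summed over the tree. The output replaces the configuration in service if its cost is no larger. The initial configuration is used only until it is first replaced. Let $(r^k,f^k)$ denote the configuration in service after $k$ sweeps.

**Theorem 2.** *Let the link costs be convex, nondecreasing and lower semicontinuous with $D_e(0)=0$, and let $U$ be concave, nondecreasing and $P$-Lipschitz on $[0,R]$. There is an absolute constant $C$ for which the following statements hold, with $O(q)$ numbers per message and per incident link.*

*(a) In the real model, start from any loop-free configuration, of finite or infinite cost. Every $(r^k,f^k)$ is a loop-free configuration, and $D(r^k,f^k)$ is nonincreasing. For every $0<\varepsilon\le1/2$,*
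$$D(r^k,f^k)-D^*\le\varepsilon RP\qquad\text{whenever}\qquad k\ge C\,Nq\sqrt{mq}\,\log(m/\varepsilon).$$
*The whole sequence $(r^k,f^k)$ converges to a minimizer of (1). In particular, the routing variables converge at the source and wherever the limiting traffic $t_i(w)$ is positive.*

*(b) In the bit model, for every $0<\varepsilon\le1/2$, PU$(\varepsilon)$ stops after at most $C\,Nq\sqrt{mq}\,\log^2(m/\varepsilon)$ sweeps in expectation. Its output is always a loop-free configuration, with exact flow conservation and cost at most $D^*+\varepsilon RP$.*

*In both models, the local work needed to reach accuracy $\varepsilon$ is polynomial in $m$ and $\log(1/\varepsilon)$, in expectation for (b).*

*Proof:* Consider one run in the real model. By Lemma 3 and induction, $\delta\le1/20$ before every Step 1, and $\delta\le1/12$ after it. Also $\beta\le4/\eta$ throughout. Lemmas 4–6 therefore apply. The number of iterations is
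$$O\Big(h^{-1}\log\frac{m}{h\eta}\Big)=O(\sqrt{mq}\,B).$$
Each takes $O(Nq)$ sweeps, and the last produces an $\eta$-equilibrium.

In the bit model, round $(u,\beta)$ after Step 1 to multiples of $2^{-cB}$. This multiplies each density by a factor $1\pm2^{O(B)-cB}$. By Lemma 4 and (9), we still have $\delta\le1/10$ if $c$ is large. The number $\beta$ still grows by a factor of at least $1+h/2$. Lemma 6(b) supplies a step $v'$ with $\|v'-v\|_H\le1/200$, so the induction goes through. Each iteration now takes $O(NqB)$ expected sweeps.

At the last iteration, the exact solution of (8) defines an $\eta$-equilibrium $(x,u/\beta)$. The nodes know $u$ exactly, and hence know the downhill links. They know $x$ and the thresholds $\tau_e$ to within $2^{O(B)-cB}$. They can therefore trim with error $\gamma\le\kappa^2/(4m)$, using lower estimates on a common binary grid. Steps T2–T4 involve only sums, differences and minima, so they are exact.

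Let $(r^*,f^*)$ minimize $G$ among the minimizers of $D$. It is loop-free. It is also unique, because $G$ is strictly convex and $f$ determines $r$. In both models the error terms in (5) total at most $\kappa^2$, so
$$D(r^\circ,f^\circ)+\kappa G(f^\circ)\le D^*+\kappa G(f^*)+\kappa^2.\tag{15}$$
Since $G(f^*)\le2mq$, the output has cost at most $D^*+3mq\kappa=D^*+\varepsilon$. This proves (b).

For (a), run $l$ takes $O(Nq\sqrt{mq}\,2^l\log(2m))$ sweeps. Summing up to the first $l$ with $\varepsilon_l\le\varepsilon$ gives the stated bound. Monotonicity follows from the replacement rule.

By (15), the outputs of successive runs have costs tending to $D^*$, and they satisfy $G(f^\circ)\le G(f^*)+\kappa$ with $\kappa\to0$. They are bounded. By lower semicontinuity, every limit point minimizes $D$ and has $G\le G(f^*)$. Thus the outputs converge to $(r^*,f^*)$.

If infinitely many outputs are adopted, $(r^k,f^k)$ has the same limit. Otherwise the sequence is eventually constant. Its final value then costs no more than any later output, and so is optimal. The bound on local work follows from Lemma 5 and the protocols above. $\square$

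### E. Necessity of a Polynomial Factor

We do not claim that the polynomial in Theorem 2 is the best possible. Some power of $N$ is needed in the bit model, however. The following argument adapts the technique of [20] and the lower bound for fractional matching in [21]. A *round* is one exchange between neighbors.

**Proposition 1.** *For all integers $\ell,b\ge1$, there is a network of bounded diameter, with one destination and $N=O(b\ell^3)$, with the following property. Let $\varepsilon=1/(100\ell)$, and consider any algorithm that uses fewer than $2\ell$ rounds of messages of at most $b$ bits, after which each node outputs the flows on its outgoing links. For some capacities, linear costs and linear utility, the algorithm finds a configuration of cost at most $D^*+\varepsilon RP$ with probability at most $1/8$. This holds even with unlimited storage.*

*Proof:* Take an array of nodes $v_{i,j}$, with $\Gamma=20b\ell^2$ rows and columns $j=0,\dots,2\ell$. Give each column a hub $h_j$.

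- For even $j$, add the links $s\to h_j$, $h_j\to v_{i,j}$ and $v_{i,j}\to v_{i,j\pm1}$, where these nodes exist.
- For odd $j$, add the links $v_{i,j}\to h_j$ and $h_j\to w$.

Links between hubs and the array have capacity one, except that $h_0\to v_{i,0}$ has capacity $a_i\in\{0,1\}$. Other links are uncapacitated. The links $h_{2\ell}\to v_{i,2\ell}$ cost $1/2$ per unit, and all others are free. Let $U(r)=r$, $P=1$ and $R=\Gamma\ell$.

Let $y_i$ be the flow on $h_{2\ell}\to v_{i,2\ell}$. Row $i$ delivers at most $\min\{\ell,\ell-1+a_i+y_i\}$. Its contribution to $D$ is at least $y_i/2+(1-a_i-y_i)_+$. This exceeds the attainable optimum $(1-a_i)/2$ by $|y_i-(1-a_i)|/2$. If the total error is at most $\Gamma/100$, rounding the $y_i$ therefore determines $a$ in all but $\Gamma/25$ positions.

Choose $a$ uniformly, and fix the algorithm's random bits. Count each hub as part of its column. By induction, the state of column $j$ after fewer than $j$ rounds is determined by the messages sent by $s$ and $w$. Hence $h_{2\ell}$ has at most
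$$2^{(b+1)(2\ell+1)2\ell}\le2^{12b\ell^2}$$
possible outputs. A Hamming ball of radius $\Gamma/25$ has at most $2^{\Gamma/4}$ points. The success probability is thus at most $2^{12b\ell^2-3\Gamma/4}\le1/8$. $\square$

On these networks a sweep lasts $O(1)$ rounds. With $b=O(\log N)$, the proposition forces $\Omega((N/\log N)^{1/3})$ sweeps at an accuracy for which $\log(1/\varepsilon)=O(\log N)$.

## V. CONCLUSION

For a single coded multicast session with closed convex nondecreasing link costs and a concave nondecreasing Lipschitz utility, a node-based algorithm can converge geometrically to the exact optimum, at a rate determined polynomially by the network size alone. Its configurations are feasible and loop-free, and it has a randomized implementation with numbers of logarithmic length. Two questions remain open: the best exponent of the network size under the storage limit, and whether such a rate is possible when nodes update without coordination.
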